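# The Worst-Case Complexity of a Smoothing Newton Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smoothing Newton method of Qi–Sun–Zhou type, with monotone backtracking, converges globally and quadratically for $Ax+B|x|=b$ when $\sigma_{\min}(A)>\sigma_{\max}(B)$. We determine whether it is a polynomial method. If $\sigma_{\max}(B)\le q<1\le\sigma_{\min}(A)$ with $q$ fixed, the number of iterations is at most linear in the dimension and polylogarithmic in the initial residual and the inverse accuracy. If $q$ may approach one, the method is not polynomial. For every admissible choice of its parameters, we construct equations of dimension $O(m^2)$ with $q=1-1/(4m)$ on which, started at the origin, it needs $2^m$ iterations to obtain $O(m^2)$ digits. If only unique solvability is assumed, accuracy $\varepsilon$ can cost a power of $1/\varepsilon$ iterations, even for fixed matrices of order seven.

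**Key words:** Absolute value equations; smoothing Newton method; line search; iteration complexity; exponential lower bound.

## 1 Introduction

Let $A,B\in\Re^{n\times n}$ and $b\in\Re^n$. The subject of this paper is the absolute value equation (AVE)

$$Ax+B|x|=b, \tag{1}$$

with $|x|$ taken componentwise. It goes back to Rohn [15] and is equivalent to the linear complementarity problem (LCP); see the survey [8]. Smoothing Newton methods for it were given by Caccetta, Qu and Zhou [3] for $B=-I$, and by Jiang [11] for general $B$. The method of [11] belongs to the widely used family introduced by Qi, Sun and Zhou [14] (see also [10]). The smoothing parameter is steered towards a multiple of the squared residual, and the step is chosen by backtracking. In [11] the method is shown to converge globally and quadratically when $\sigma_{\min}(A)>\sigma_{\max}(B)$, and in experiments it takes two or three iterations in every dimension tested.

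These convergence theorems do not bound the number of iterations, and whether smoothing Newton methods are polynomial is an old question. Burke and Xu [2] proved global linear convergence of a non-interior path-following method. Hotta, Inaba and Yoshise [9] obtained a bound polynomial in $1/\varepsilon$. Recently, Dai, Diao, Liu and Zhang [4] designed a path-following smoothing method for symmetric cone programming with the complexity of interior-point methods. None of these results covers the line search scheme of [11, 14]. On the negative side, pivoting methods need exponentially many steps on the LCPs of Murty [13] and Fathi [6], but a Newton step can jump over many pivots. For a damped nonsmooth Newton method, Dussault, Frappier and Gilbert [5] proved a lower bound linear in $n$. To our knowledge, neither a polynomial upper bound nor a superpolynomial lower bound was known for the method of [11].

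In this paper, we prove results of both kinds for the unmodified method, in exact arithmetic and with its parameters fixed.

- If $\sigma_{\max}(B)\le q<1\le\sigma_{\min}(A)$, then $O(n\Lambda+\sqrt n\,\Lambda^p)$ iterations suffice. Here $\Lambda$ is logarithmic in the initial residual and in $1/\varepsilon$, while $p$ and the constant depend on $q$ (Theorem 1).
- An exponential dependence on $1/(1-q)$ cannot be avoided. There are equations with $A=I$ and $q=1-1/(4m)$ on which the method needs $2^m$ iterations for an accuracy that the Picard iteration reaches with $O(m^3)$ matrix-vector products (Theorem 2).
- The singular value condition in Theorem 1 cannot be replaced by unique solvability. With fixed $7\times7$ matrices, the method can need $\Omega(\varepsilon^{-1/6})$ iterations (Theorem 3).

In both lower bounds $x^0=0$ and $1\le\|b\|\le2$, and the instances depend on the parameters of the method.

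Our notation is as follows. Norms are Euclidean or spectral, $\mathbf 1$ is a vector of ones, and $e_i$ is the $i$-th unit vector. For an index set $Z$, the vector $v_Z$ agrees with $v$ on $Z$ and vanishes elsewhere.

## 2 Algorithm and Complexity

For $z=(\mu,x)$ with $\mu>0$, put

$$\Phi_i(z):=\sqrt{\mu^2+x_i^2},\qquad F(z):=\begin{pmatrix}\mu\\ Ax+B\Phi(z)-b\end{pmatrix}. \tag{2}$$

The partial derivatives of $\Phi$ in $x$ and $\mu$ are $D:=\operatorname{diag}(x_i/\Phi_i)$ and $c:=(\mu/\Phi_i)_{i\le n}$.

**Lemma 1** *Each $\Phi_i$ is convex and its Hessian has norm $1/\Phi_i$. Moreover $\Phi=Dx+\mu c$, $\max\{\mu,|x_i|\}\le\Phi_i\le\mu+|x_i|$, and*

$$|D_{ii}|\le\frac{|x_i|}{\mu},\qquad 0\le1-c_i\le\frac{x_i^2}{2\mu^2},\qquad |D_{ii}-\operatorname{sgn}x_i|\le\frac{\mu^2}{2x_i^2}\quad(x_i\ne0).$$

Proof. This is a direct computation, using $1-(1+s)^{-1/2}\le s/2$ for $s\ge0$. □

We write $f_k:=\|F(z^k)\|$ and $\tau_k:=\min\{1,f_k\}$.

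**Algorithm 1** *(The smoothing Newton method of [11])*

**Step 0** *Fix $\delta,\sigma\in(0,1)$, a point $z^0=(\mu_0,x^0)$ with $\mu_0>0$, and $\beta>1$ with $\tau_0^2\le\beta\mu_0$. Put $\bar\sigma:=\sigma(1-1/\beta)$ and $k:=0$.*

**Step 1** *Solve $F(z^k)+F'(z^k)\Delta z^k=(\tau_k^2/\beta,\,0)$ for $\Delta z^k=(\Delta\mu_k,d^k)$.*

**Step 2** *Take for $\alpha_k$ the largest $s\in\{1,\delta,\delta^2,\dots\}$ with*

$$\|F(z^k+s\Delta z^k)\|\le(1-\bar\sigma s)f_k. \tag{3}$$

**Step 3** *Put $z^{k+1}:=z^k+\alpha_k\Delta z^k$, increase $k$ by one and return to Step 1.*

The numbers $f_k$ decrease, and $\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\tau_k^2/\beta$. By induction,

$$0<\tau_k^2/\beta\le\mu_{k+1}\le\mu_k\le f_k,\qquad -\mu_k<\Delta\mu_k\le0. \tag{4}$$

The matrix $A$ will always be nonsingular. Put $T:=-A^{-1}B$ and $r(z):=-A^{-1}(Ax+B\Phi(z)-b)$. We drop the index $k$ when discussing a single step. The Newton equation reads

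$$d=r+T(Dd+c\,\Delta\mu). \tag{5}$$

In terms of the linearization error $E(s):=\Phi(z+s\Delta z)-\Phi(z)-s(Dd+c\,\Delta\mu)$,

$$F(z+s\Delta z)=(1-s)F(z)+\bigl(s\tau^2/\beta,\;BE(s)\bigr),\qquad r(z+s\Delta z)=(1-s)r+TE(s). \tag{6}$$

**Lemma 2** *Let $0<s\le1$, $x':=x+sd$ and $\gamma_0:=(1-\sigma)(1-1/\beta)$.*

*(i) $0\le E_i(s)\le s(2|d_i|+\mu)$, and $E_i(s)$ differs from $|x_i'|-D_{ii}x_i'$ by at most $\mu$.*

*(ii) If $\|BE(s)\|\le\gamma_0sf$, then Eq. 3 holds.*

*(iii) If $A=I$, then $\|F(z+s\Delta z)\|\ge(1-s)f+\langle r,TE(s)\rangle/f$.*

Proof. Convexity gives $E_i\ge0$. With $D(t)$ and $c(t)$ evaluated at $z+t\Delta z$,

$$E_i(s)=\int_0^s\bigl[(D_{ii}(t)-D_{ii})d_i+(c_i(t)-c_i)\Delta\mu\bigr]\,dt, \tag{7}$$

which gives the upper bound. By Lemma 1, $E_i(s)=\Phi_i(\mu',x')-D_{ii}x_i'-c_i\mu'$ with $\mu':=\mu+s\Delta\mu\in(0,\mu]$. This completes (i). Part (ii) follows from Eq. 6 and $\tau^2\le f$. For (iii), take the inner product of the first identity in Eq. 6 with $F(z)/f$. □

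**Assumption 1** *$\sigma_{\max}(B)\le q<1\le\sigma_{\min}(A)$.*

This is the assumption of [11], after Eq. 1 has been divided by $\sigma_{\min}(A)$. It implies $\|T\|\le q$ and $\|r\|\le f$. We put $\kappa:=1/(1-q)$.

**Lemma 3** *Under Assumption 1, Algorithm 1 is well defined, and every step satisfies*

$$\|d\|\le\kappa(f+\sqrt n\,\mu),\qquad \alpha\ge\frac{\delta\gamma_0}{3\kappa^2(f/\mu+n\mu/f)}.$$

Proof. Since $\|TD\|\le q$, Eq. 5 has a unique solution, and it obeys the first bound. For $s\le1/2$, the Hessian of $\Phi_i$ has norm at most $2/\mu$ along the step. Hence $E_i(s)\le s^2(\mu+d_i^2/\mu)$ and $\|E(s)\|\le3\kappa^2s^2(f^2/\mu+n\mu)$. Now apply Lemma 2(ii). □

Since $\mu$ can be as small as $f^2/\beta$, Lemma 3 alone gives an iteration bound of order $1/\varepsilon$. To improve it, we show that short steps are rare. The tool is the following lemma, which limits how often new signs can be fixed on a substantial part of the Newton direction.

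**Lemma 4** *Let $\|T\|\le q<1$, $\|r\|\le1$ and $0<\gamma<1$. Let $S_1,\dots,S_{m+1}$ be diagonal matrices with entries in $\{0,\pm1\}$, where $S_{j+1}$ arises from $S_j$ by changing the zero entries on an index set $X_j$ to $\pm1$. Put $u^j:=(I-TS_j)^{-1}r$. If $\|u^j_{X_j}\|>\gamma$ for all $j\le m$, then $m<H^{\ell+1}$, where*

$$H:=\lceil4\kappa^4/\gamma^2\rceil,\qquad \ell:=\lceil\kappa\ln(2\kappa/\gamma)\rceil.$$

Proof. Suppose that $m\ge H^{\ell+1}$, and put $\omega:=\kappa/\sqrt H$. Consider $H^i$ consecutive indices, $i\ge1$, and a vector $v$ with $\|v\|\le\kappa$ such that $\|u^j-v\|\le\varrho$ for these indices. Cut them into $H$ runs of equal length. The sets $X_j$ are disjoint, so for one run the restriction of $v$ to the union of its sets $X_j$ has norm at most $\omega$.

Let $a$ be the first index of this run and $v':=r+TS_av$. Then $\|v'\|\le1+q\kappa=\kappa$, and for $j$ in the run,

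$$\|u^j-v'\|=\|T(S_j(u^j-v)+(S_j-S_a)v)\|\le q(\varrho+\omega).$$

Start with $H^{\ell+1}$ indices, $v=0$ and $\varrho=\kappa$, and repeat this selection $\ell$ times. There remain $H$ indices and a center $v$, with $\varrho\le q^\ell\kappa+(\kappa-1)\omega$. One of these indices has $\|v_{X_j}\|\le\omega$. For it, $\|u^j_{X_j}\|\le q^\ell\kappa+\kappa\omega\le\gamma$, a contradiction. □

**Theorem 1** *Suppose that Assumption 1 holds. Let $\varepsilon>0$ and $\Lambda:=\ln(3+f_0+1/\varepsilon)$. Then Algorithm 1 reaches $f_k\le\varepsilon$ within*

$$C\bigl(n\Lambda+\sqrt n\,\Lambda^p\bigr)$$

*iterations, where $C$ and $p$ depend only on $q,\delta,\sigma,\beta$.*

Proof. Implied constants depend only on $q,\delta,\sigma,\beta$. Put

$$\gamma_1:=\frac{\gamma_0}8,\quad \gamma_2:=\frac{\gamma_1}{2\kappa},\quad \gamma:=\frac{\gamma_2^2}{16\kappa},\quad \eta:=\frac{\gamma_1}{6\kappa^2},\quad \lambda:=\frac{\eta}{6\kappa},\quad L:=\Bigl\lceil4+\frac{48\kappa}{\gamma_2\delta}\Bigr\rceil.$$

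Let step $k$ occupy the time interval $[t_k,t_{k+1}]$, where $t_k:=\sum_{l<k}\alpha_l$. Divide the run into blocks. A block starting at $k_0$ ends at the first $k_1$ with $f_{k_1}\le f_{k_0}/2$ or $t_{k_1}-t_{k_0}>\lambda$. By Eq. 3, each block reduces $f_k$ by a constant factor, so $O(\Lambda)$ blocks suffice.

Fix a block with $f:=f_{k_0}>\varepsilon$, put $\mu:=\mu_{k_0}$, and disregard its last step. The other steps lie in $I_0:=[t_{k_0},t_{k_0}+\lambda]$ and satisfy $f/2<f_k\le f$ and $\mu/2\le\mu_k\le\mu$. If $\sqrt n\,\mu\ge\eta f$, then $\alpha_k=\Omega(1/n)$ by Lemma 3, and the block has $O(n)$ steps.

So let $\sqrt n\,\mu<\eta f$, and measure $\mu,x,d,r,E$ in units of $f$. Then

$$\sqrt n\,\mu<\eta,\qquad \|d^k\|\le2\kappa,\qquad \alpha_k=\Omega(\mu),\qquad \ln(1/\mu)=O(\Lambda),$$

the last by Eq. 4. Eq. 6 and Lemma 2(i) give $\|r^{k+1}-r^k\|\le6\kappa\alpha_k$. Hence $\|r^k-r\|\le\eta$, where now $r:=r^{k_0}$.

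**Part 1: the steps in an interval have a common direction.** Let $I\subseteq I_0$ be a closed interval that contains at least one whole step. Let $Z=Z(I)$ be the set of all $i$ such that $|x_i^k+sd_i^k|\le\mu/\eta$ for some step $k$ contained in $I$ and some $s\in[0,\alpha_k/\delta]$. Every other coordinate keeps its sign along these steps. Let $S=S(I)$ be the diagonal matrix with these signs outside $Z$ and zeros on $Z$. Let $u=u(I)$ be the solution of $u=r+TSu$. When $I$ shrinks, $Z(I)$ shrinks and the nonzero entries of $S(I)$ are retained.

Let step $k$ be contained in $I$. Since $\alpha_k<1$, the trial length $s=\alpha_k/\delta$ was rejected, so $\|E(s)\|>\gamma_0s/2$ by Lemma 2(ii). For $i\notin Z$, Lemma 1 shows that $D_{ii}$ varies by at most $\eta^2/2$ along the trial step. Thus Eq. 7 gives $\|E(s)\|\le s(2\|d^k_Z\|+2\eta)$, and therefore $\|d^k_Z\|\ge\gamma_1$.

Eq. 5 can be written as $d^k=r+T(Sd^k+Dd^k_Z)+w$, where

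$$w=(r^k-r)+Tc\,\Delta\mu_k+T(D-S)d^k_{Z^c},\qquad\|w\|\le3\eta.$$

Let $v$ solve $v=T(Sv+Dd^k_Z)$. Then $\|d^k-u-v\|\le3\kappa\eta=(1-q)\gamma_1/2$. Also $\|v\|^2\le q^2(\|v_{Z^c}\|^2+\|d_Z^k\|^2)$, so $\|v_Z\|\le q\|d_Z^k\|$. It follows that $\|d^k_Z-u_Z\|\le\frac{1+q}2\|d^k_Z\|$, and hence

$$\|u_Z\|\ge\gamma_2,\qquad \langle u_Z,d^k\rangle\ge\tfrac12\|u_Z\|^2\quad\text{for every step $k$ contained in }I. \tag{8}$$

**Part 2: subdividing an interval.** Suppose that $|I|\ge\lambda_*:=L\sqrt n\,\mu/\eta$, and cut $I$ into $L$ equal pieces. Call a piece $I'$ that contains a step *heavy* if $\|u(I)_{Z(I)\setminus Z(I')}\|>\gamma$, and *light* otherwise. We claim that the light pieces lie in one interval of length at most $|I|/2$.

Let the light pieces $I'$ and $I''$ contain steps $k<l$, respectively. Each coordinate in $Z(I')$ comes within $\mu/\eta$ of zero on some trial step of $I'$. For such a coordinate, $|x_i^k|\le\mu/\eta+\delta^{-1}\sum_j\alpha_j|d_i^j|$, the sum being over the steps contained in $I'$. Therefore

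$$\|x^k_{Z(I')}\|\le\frac{\sqrt n\,\mu}{\eta}+\frac{2\kappa|I|}{\delta L}\le\frac{3\kappa|I|}{\delta L},$$

and the same bound holds for $x^l_{Z(I'')}$. Outside $Z(I')\cap Z(I'')$, the vector $u_Z$ has norm at most $2\gamma$. With Eq. 8 we obtain

$$\tfrac12\|u_Z\|^2(t_l-t_k)\le\langle u_Z,x^l-x^k\rangle\le\|u_Z\|\frac{6\kappa|I|}{\delta L}+4\gamma\kappa(t_l-t_k).$$

Since $4\gamma\kappa\le\|u_Z\|^2/4$, this gives $t_l-t_k\le24\kappa|I|/(\gamma_2\delta L)$. Adding the lengths of the two pieces proves the claim.

**Part 3: counting.** We may assume that $I_0$ contains a step. Build a tree of intervals with root $I_0$. An interval shorter than $\lambda_*$ has no children, and it contains $O(\lambda_*/\mu)=O(\sqrt n)$ steps. The children of any other interval are the convex hull of its light pieces, if there are any, and the heavy pieces outside this hull. Fewer than $L$ of its steps are contained in no child, because such a step has a cut point in its interior.

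Each child is at most half as long as its parent, so the tree has depth $J=O(\Lambda)$. Apply Lemma 4 to the matrices $S(I)$ along a path from the root, keeping the intervals that are followed by a heavy child, and the last interval. It shows that the path passes to a heavy child fewer than $p_0:=H^{\ell+1}$ times. Each level of the tree therefore has at most

$$\sum_{i\le p_0}\binom JiL^i\le(1+JL)^{p_0}$$

nodes. So the block has $O(\sqrt n\,\Lambda^{p_0+1})$ steps, and the theorem holds with $p=p_0+2$. □

## 3 Worst-Case Problems

In this section $A=I$, $B=-T$, $x^0=0$ and $\|b\|\ge1$. We shall have $T\mathbf 1=0$, so that $\tau_0=1$ and the condition in Step 0 becomes $\beta\mu_0\ge1$. Fix any $\delta,\sigma\in(0,1)$, $\beta>1$ and $\mu_0\ge1/\beta$.

To achieve $T\mathbf 1=0$, we *pad* a system $x=T_0|x|+b$ of order $n_0$ with $n_1$ idle variables. This means extending $b$ by zeros and taking

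$$T:=\begin{pmatrix}T_0&-n_1^{-1}T_0\mathbf 1\mathbf 1^T\\0&0\end{pmatrix},\qquad\text{so that}\quad\|T\|^2\le\|T_0\|^2(1+n_0/n_1). \tag{9}$$

The idle variables remain zero in every iteration, and $E(s)$ vanishes on them.

The next lemma brings the method to a prescribed point with a negligible smoothing parameter. Put $\nu_k:=\beta^{1-2^k}$, so that $\nu_{k+1}=\nu_k^2/\beta$.

**Lemma 5** *Suppose that $T\mathbf 1=0$, that the first row and column of $T$ vanish, and that all Newton matrices are nonsingular. Let $\nu:=\nu_K$, $\rho:=\nu^3$, $b_1=1$ and $\|b-e_1\|\le2\rho$. If $K$ is large, then*

$$\|x^k-b\|=O(\nu\rho)\quad(1\le k\le K+2),\qquad \mu_{K+2}\le2\nu\rho,$$

*and the first $K+2$ steps have length one. The constant and the threshold for $K$ depend only on $\sigma$, $\beta$ and a bound on $\|T\|$.*

Proof. The first coordinate equals $1$ after one full step and does not affect the others. We omit it from $x$ and $b$. Suppose that $k\le K+1$, $\|x^k\|\le3\rho$ and $\mu_k\ge\nu^2/\beta$, as is the case for $k=0$. By Lemma 1 and $T\mathbf 1=0$, a full step leads to $\mu^+=\tau_k^2/\beta$ and

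$$x^+=b+T\bigl(Dx^++\mu^+(c-\mathbf 1)\bigr).$$

Here $\|D\|=O(\nu)$ and $\mu^+\|c-\mathbf 1\|=O(\nu\rho)$. Thus $\|x^+-b\|=O(\nu\rho)$ and $\|x^+\|\le3\rho$. The new residual $BE(1)=x^+-b-T(\Phi(\mu^+,x^+)-\mu^+\mathbf 1)$ has norm $O(\rho)=O(\nu f_k)$. By Lemma 2(ii), the full step is accepted.

Since $\mu_1=\nu_1$ and $\tau_k\ge\min\{1,\mu_k\}$, we get $\mu_{k+1}\ge\nu_{k+1}$, which continues the induction. Finally, $\mu_{k+1}\le f_k^2/\beta\le(1+O(\nu^2))\mu_k^2/\beta$ for $1\le k\le K+1$. As $2^K=O(\ln(1/\nu))$, it follows that $\mu_{K+2}\le2\nu_{K+2}\le2\nu^4$. □

The first problem is a chain of folding maps, a device familiar from Nesterov's Chebyshev–Rosenbrock functions [7]. The difficulty is that a damped Newton step overshoots each kink that it crosses, and the resulting errors accumulate. We therefore run two copies of the chain, one step apart, and couple them by tiny rotations. Each copy then makes the other land just beyond its kinks.

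**Problem 1:** Let $m$ be large, and put $N:=2^m$, $\chi:=1-1/m$, $h:=(1-\delta)/100$ and

$$\theta_j:=N^{-2(m+1-j)}\quad(0\le j\le m),\qquad R_j:=\begin{pmatrix}1&\theta_j\\-\theta_j&1\end{pmatrix}.$$

Let $\alpha$ be the largest power of $\delta$ with $\alpha\le\theta_0^2$. Let $\nu=\nu_K$ be the first $\nu_k$ with $\nu_k\le\theta_0^4$. Put $\rho:=\nu^3$ and $V_j:=\chi^{j-1}\rho/4$, so that $\rho/12\le V_j\le\rho/4$ for $1\le j\le m$. Define

$$w_1(t):=t-N/2,\qquad w_{j+1}(t):=|w_j(t)|-N/2^{j+1},\qquad W_j(k):=(w_j(k),\,w_j(k+1))^T.$$

The unknowns are $x_1,\dots,x_4\in\Re$ and $y_1,\dots,y_m\in\Re^2$, and the system $x=T_0|x|+b$ is

$$\begin{aligned}
x_1&=1,\qquad x_2=\rho,\\
x_3&=\tfrac h2|x_2|+(1-h^2)|x_3|+\alpha\rho,\\
y_1&=\tfrac h2|x_3|\,R_1\mathbf 1+\alpha V_1R_1W_1(0),\\
y_j&=\chi R_j|y_{j-1}|+\alpha V_jR_jW_j(0)\qquad(2\le j\le m),\\
x_4&=\tfrac h2|x_2|+\tfrac12\mathbf 1^T|y_m|.
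\end{aligned}$$

Its order is $n_0=2m+4$. Pad it with $n_1=2mn_0$ idle variables.

**Theorem 2** *For all large $m$, Problem 1 has $n=(2m+1)(2m+4)$ and $1\le\|b\|\le2$, and it satisfies Assumption 1 with $A=I$ and $q=1-1/(4m)$. The number $\varepsilon:=h\rho/2$ satisfies $\ln(1/\varepsilon)=O(m^2)$, and Algorithm 1 with $x^0=0$ gives*

$$f_k>\varepsilon\quad\text{and}\quad\|Ax^k+B|x^k|-b\|>\varepsilon\qquad\text{for all }k\le2^m.$$

*If $\delta$ and $\beta$ are rational, every entry of the data is a rational number with $O(m^2)$ bits.*

Proof. The statements on sizes follow from $\alpha>\delta\theta_0^2$ and $\nu>\theta_0^8/\beta$.

Let $a:=\frac h2(e_3+e_4)$ be the second column of $T_0$. The matrix $T_0T_0^T-aa^T$ is block diagonal. Its block on $(x_3,y_1)$ has norm $(1-h^2)^2+h^2(1+\theta_1^2)/2\le1-h^2$. Its block on $x_4$ is $1/2$, and its block on $y_j$, $j\ge2$, is $\chi^2(1+\theta_j^2)I$. Hence

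$$\|T_0\|^2\le\max\{1-h^2/2,\ \chi^2(1+\theta_m^2)\}\le1-1/m,$$

and Eq. 9 gives $\|T\|\le1-1/(4m)$.

**Part 1: the ideal trajectory.** On $[0,N]$, the function $w_j$ is a triangular wave with slopes $\pm1$ that is integer-valued at the integers. Its zeros are the odd multiples of $N/2^j$, and its turning points are the even multiples. For $0\le k\le N-2$, put

$$U_j(k):=W_j(k+1)-W_j(k),\qquad S_j(k):=\operatorname{diag}\bigl(\operatorname{sgn}w_j(k+\tfrac12),\ \operatorname{sgn}w_j(k+\tfrac32)\bigr).$$

Then $U_1=\mathbf 1$ and $U_{j+1}=S_jU_j$. Moreover, componentwise,

$$S_j(k)R_jW_j(k)\ge\theta_j\mathbf 1,\qquad S_j(k)R_jW_j(k+1)\ge-\theta_j\mathbf 1. \tag{10}$$

Indeed, a nonzero entry of $W_j(k)$ or $W_j(k+1)$ has the sign given by $S_j(k)$. After multiplication by $R_j$, it keeps this sign and has modulus at least $1-2\theta_j$. A zero entry becomes $\pm\theta_j$. If $w_j(k)=0$, the first entry of $R_jW_j(k)$ is $\theta_jw_j(k+1)$. If $w_j(k+1)=0$, the second is $-\theta_jw_j(k)=\theta_jw_j(k+2)$. Both have the sign given by $S_j(k)$.

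**Part 2: the Newton directions.** Write $O^*(\xi)$ for a quantity whose norm is at most $\xi$ times a polynomial in $m$ that depends only on $\delta,\sigma,\beta$. Apply Lemma 5, and count steps from $z^{K+2}$ on. From then on $x_1=1$, $x_2=\rho$, $d_1=d_2=0$ and $\mu\le2\nu\rho$. Initially,

$$r=T|b|+O^*(\nu\rho)=\rho a+O^*(\theta_0\rho).$$

By Lemmas 2 and 3, every later step has $d=O^*(\rho)$ and $E(s)=O^*(s\rho)$.

We show by induction that each step $k\le N-2$ has length $\alpha$ and satisfies

$$d_3=\frac{\rho}{2h}+O^*(\theta_0\rho),\qquad d_{y_j}=V_j\bigl(R_jU_j(k)+O^*(\theta_{j-1})\bigr). \tag{11}$$

Assume this for the steps before $k$. Eq. 6 and $N\alpha\le\theta_0$ give

$$r=\rho a+O^*(\theta_0\rho),\qquad\text{hence}\quad h\rho/2<f<h\rho. \tag{12}$$

Summing Eq. 11 gives $\alpha\rho/2\le x_3=O(N\alpha\rho)$ and

$$\Bigl\|\frac{y_j}{\alpha V_j}-R_jW_j(k)\Bigr\|=O^*(\nu/\alpha+N\theta_{j-1})\le\frac{\theta_j}2, \tag{13}$$

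because $\theta_j=N^2\theta_{j-1}$. By Eq. 10, the entries of $y_j$ have the signs $S_j(k)$ and modulus at least $\alpha V_j\theta_j/2$. The ratios of $\mu$ to these moduli and to $x_3$ are $O(\theta_0)$. Hence $D_{33}=1+O(\theta_0)$, and the block of $D$ on $y_j$ is $S_j(k)+O(\theta_0)$.

Eq. 5 now gives the formula for $d_3$. With $v_j:=d_{y_j}/V_j$, it also gives

$$v_1=R_1\mathbf 1+O^*(\theta_0),\qquad v_j=R_jS_{j-1}(k)v_{j-1}+O^*(\theta_0).$$

Since $\|R_j-I\|=\theta_j$ and $\prod_j\|R_j\|\le2$, we get $v_j=U_j(k)+O^*(\theta_j)$ for all $j$. Substituting this into the recursion proves Eq. 11 for step $k$. The earlier instances of Eq. 11 entered only through the bound $\theta_j/2$ in Eq. 13 and the lower bound on $x_3$. So the polynomials in Eq. 11 do not depend on $k$.

**Part 3: the length $\alpha$ is accepted.** The point reached with length $\alpha$ satisfies Eq. 13 with $k+1$ in place of $k$. By the second inequality in Eq. 10, its blocks $y_j'$ obey

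$$|y_j'|-S_j(k)y_j'\le3\theta_j\alpha V_j\mathbf 1.$$

The variables $x_2$ and $x_3$ stay positive, and columns 1 and 4 of $T$ vanish. So Lemma 2(i) gives

$$TE(\alpha)=O^*(\theta_m\alpha\rho+\theta_0N\alpha\rho+\mu)=O^*(N^{-2}\alpha\rho).$$

By Eq. 12 and Lemma 2(ii), Eq. 3 holds for $s=\alpha$.

**Part 4: all longer steps are rejected.** Let $\alpha/\delta\le s\le1$. One of $k+1$ and $k+2$ is odd, so one entry of $W_m(k+1)$ is zero. As $m\to\infty$, the corresponding entry of $y_m$ is $\pm\alpha V_m(1+o(1))$, and that of $d$ is $\mp V_m(1+o(1))$. The trial step thus overshoots zero by at least $(1-\delta-o(1))sV_m$. Lemma 2(i) gives

$$\mathbf 1^TE_{y_m}(s)\ge(1-\delta)sV_m\ge\tfrac{100}{12}hs\rho.$$

Rows 3 and 4 of $T_0$ are nonnegative, and $E(s)\ge0$ vanishes on the idle variables. Hence, by Eq. 12,

$$\langle r,TE(s)\rangle\ge\tfrac{h\rho}4\,\mathbf 1^TE_{y_m}(s)-O^*(\theta_0s\rho^2)\ge2sh^2\rho^2\ge2sf^2.$$

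By Lemma 2(iii), the trial step increases $\|F\|$. So step $k$ has length $\alpha$, and the induction is finished.

Eq. 12 therefore holds for $N$ consecutive iterates. Their residual in Eq. 1 differs from $-r$ by $O^*(\nu\rho)$. By Lemma 5, the earlier iterates other than $x^0$ also have residual $-\rho a+O^*(\theta_0\rho)$, and $x^0$ has residual $-b$. Since $\|a\|=h/\sqrt2$ and $f_k$ decreases, the proof is complete. □

The Picard iteration $x\mapsto b+T|x|$ contracts by the factor $1-1/(4m)$ on Problem 1, so it reaches the accuracy $\varepsilon$ in $O(m^3)$ steps. The construction also applies to the generalized Newton method of Mangasarian [12] when it is combined with backtracking.

**Corollary 1** *Let $G(x):=Ax+B|x|-b$. Consider the method that starts at $x^0=0$, solves $(A+B\operatorname{diag}(\operatorname{sgn}x))d=-G(x)$, and takes the largest $s\in\{1,\delta,\dots\}$ with $\|G(x+sd)\|\le(1-\sigma s)\|G(x)\|$. For large $m$, there is an equation of order $n=2m+4$, satisfying Assumption 1 with $q=1-1/(4m)$, on which it needs at least $2^m$ iterations to reach an accuracy $2^{-O(m^2)}$.*

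Proof. Take Problem 1 with $\beta=2$ and without padding. The first step is a full step to $x=b$. From there, Parts 1–4 above apply with $\mu=0$, without the term $\tau^2/\beta$ in Eq. 6, and with $\gamma_0=1-\sigma$. □

The second problem shows that Theorem 1 does not follow from uniformly bounded inverse Jacobians alone. It uses a cyclic $P$-matrix of the kind on which the undamped Newton method is known to cycle [1].

**Problem 2:** Let $P(y_1,y_2,y_3):=(y_2,y_3,y_1)$, $M:=I+3P$ and $Q:=(M+I)^{-1}(I-M)$. Choose a rational $\omega>0$ with

$$\tfrac{12}{25}<(1-\bar\sigma)\bigl(\omega^2+\tfrac{12}{25}\bigr)<\tfrac6{25}(6-4\delta). \tag{14}$$

For large $K$, let $\nu:=\nu_K$ and $\rho:=\nu^3$, and let $\alpha$ be the largest power of $\delta$ with $\alpha\le\sqrt\nu$. With $y\in\Re^3$ and $y^*:=(-\frac32,\frac12,-\frac12)^T$, take the system

$$x_1=1,\qquad x_2=\rho,\qquad x_3=\omega|x_2|,\qquad y=Q|y|-\tfrac25|x_2|\mathbf 1+\alpha\rho\,y^*,$$

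and pad it with one idle variable. The resulting $7\times7$ matrix $T$ does not depend on $K$.

**Theorem 3** *For the matrices of Problem 2, $A+BD$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$, and Eq. 1 has exactly one solution for every right-hand side. There is $\gamma>0$ such that, for all large $K$ and $\varepsilon:=\rho/2$, Algorithm 1 with $x^0=0$ gives $f_k>\varepsilon$ on Problem 2 for all $k\le\gamma\varepsilon^{-1/6}$.*

Proof. Let $D_y$ be the block of $D$ on $y$. Then $\det(I-TD)=\det(I-QD_y)$, and

$$(M+I)(I-QD_y)=M(I+D_y)+(I-D_y). \tag{15}$$

The determinant of the right side is a nonzero nonnegative combination of the principal minors of $M$, which equal $1$ or $28$. This proves nonsingularity, which is equivalent to unique solvability for every right-hand side [8, Theorem 7]. By compactness, the inverses are uniformly bounded.

Let $u:=(2,-1,-1)^T$ and $S:=\operatorname{diag}(\operatorname{sgn}y^*)$. From Eq. 15 and $M\mathbf 1=M^T\mathbf 1=4\cdot\mathbf 1$, we get

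$$(I-QS)u=-\tfrac25\mathbf 1,\qquad y^*+u=Py^*,\qquad Q^T\mathbf 1=-\tfrac35\mathbf 1.$$

Apply Lemma 5 and count steps from $z^{K+2}$ on. Note that $\nu=O(\alpha^2)$, so $\mu=O(\alpha^2\rho)$. We show that step $k$ has length $\alpha$ and that $d_y=\rho(P^ku+O(\alpha))$, as long as $\xi:=(k+1)\alpha$ is at most a small constant $\xi_0$.

If this holds for the earlier steps, then $y=\alpha\rho(P^ky^*+O(\xi))$. For small $\xi_0$, the entries of $y$ have the signs of $P^ky^*$ and moduli between $\alpha\rho/4$ and $2\alpha\rho$. Hence $D_y=P^kSP^{-k}+O(\alpha)$, and the definition of $r$ gives $r_y=-\frac25\rho\mathbf 1+O(\alpha\rho)$, with constants independent of $k$ and $\xi_0$. Since $Q$ commutes with $P$, Eq. 5 gives the formula for $d_y$.

By Eq. 6, $r_3=\rho(\omega+O(\xi))$, and so $f^2=\rho^2(\omega^2+\frac{12}{25}+O(\xi))$. For $t\ge1$ we have

$$|y^*+tu|-S(y^*+tu)=(4t-3,\,2t-1,\,0)^T.$$

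With Lemma 2(i), this gives

$$\langle r,TE(s)\rangle=s\rho^2\Bigl(\tfrac6{25}\bigl(6-\tfrac{4\alpha}s\bigr)+O(\xi)\Bigr)\qquad(\alpha\le s\le1).$$

For $s\ge\alpha/\delta$, this exceeds $(1-\bar\sigma)sf^2$ by Eq. 14, so $s$ is rejected by Lemma 2(iii). For $s=\alpha$, expanding the norm in Eq. 6 gives

$$\|F(z+\alpha\Delta z)\|\le(1-\alpha)f+\langle r,TE(\alpha)\rangle/f+O(\alpha^2\rho).$$

By Eq. 14 this is below $(1-\bar\sigma\alpha)f$, which finishes the induction. Thus $f_k>\rho/2$ during at least $\lfloor\xi_0/\alpha\rfloor$ steps, and $1/\alpha\ge\rho^{-1/6}$. □

## 4 Final Remarks

We have shown that Algorithm 1 has a polynomial iteration bound for each fixed $q$ in Assumption 1, but no bound that is also polynomial in $1/(1-q)$. The cause is the rule that makes the method quadratically convergent. If $\tau_k^2$ is replaced by $f_k$ in Steps 0 and 1, then $f_k/\mu_k\le\beta$ throughout, and the proof of Lemma 3 gives $O(\kappa^2n\Lambda)$ iterations under Assumption 1. The convergence is then only linear, as in [2].

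The lower bounds do not depend on the particular smoothing function. Their proofs apply, with other constants, to $\Phi_i=\mu\psi(x_i/\mu)$ whenever $\psi$ is even, convex and continuously differentiable, $\psi(t)-|t|$ is bounded, and $\psi'(t)=O(|t|)$. For such $\psi$ one has $|D_{ii}-\operatorname{sgn}x_i|=O(\mu/|x_i|)$, which is all that Section 3 needs from the last estimate of Lemma 1. Examples are $\ln(2\cosh t)$ and $(1+|t|^p)^{1/p}$ with $p\ge2$.

Two questions remain. The exponent in Theorem 1 is very large, $\exp(O(\kappa\ln^2(2\kappa)))$, whereas Theorem 2 forces only $2^{\Omega(\kappa)}$ iterations, and we do not know whether the exponent must grow with $\kappa$. Our results also leave open the complexity of nonmonotone line searches.
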